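# Almost Every Response Graph Is Determined by Its α-Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The α-rank of a game summarizes the $\binom n2$ pairwise comparisons between $n$ strategies by a probability vector. Estimation by information gain tries to profit from this by learning the summary without learning every comparison. We ask how much the summary actually forgets, and show that it typically forgets nothing. In the single-population, infinite-α regime, all but a vanishing fraction of tournaments are uniquely determined by their α-rank. Games without ties therefore have $(1-o(1))2^{\binom n2}$ distinct α-ranks. Under an independent prior, the information that a query gives about the exact α-rank is, up to $o(1)$ bits, the information it gives about the one comparison queried. The proof is arithmetic. Its main step shows that the α-rank of a random tournament has denominator $n^{(1+o(1))n}$.

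## 1 Introduction

In the infinite-α regime, the α-rank of a game (Omidshafiei et al. 2019) depends only on its *response graph*, which records the winner of each pairing. When payoffs have to be sampled, one approach is to learn this whole graph (Rowland et al. 2019). Rashid, Zhang, and Ciosek (2021) proposed to maximize information gain about the α-rank itself, so that no samples are spent on comparisons that leave it unchanged.

The two targets differ only to the extent that different response graphs share an α-rank. Such coincidences exist. All regular tournaments have the uniform α-rank. In the unperturbed chain, a strategy that beats all others takes all the mass, whatever happens between the rest.

This paper asks whether coincidences are the rule or the exception. *How many α-ranks are there, and can the response graph usually be recovered from its α-rank?*

**Contributions:** First, we prove that almost every tournament is determined by its α-rank, which gives the number of α-ranks up to a factor $1+o(1)$. Second, we show that the denominator of a typical α-rank is as large as possible on a logarithmic scale. Third, we deduce that under an independent prior, information gain and Bayesian regret are asymptotically the same for the α-rank as for the response graph, whatever the sampling policy.

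## 2 Background

**Single-Population α-Rank.** A payoff matrix $M\in\mathbb R^{n\times n}$ has response graph $A$, where $A_{ij}=\operatorname{sign}(M_{ij}-M_{ji})$. If there are no ties, $A$ is a *tournament*. Fix a rational perturbation $\epsilon\in[0,1/2)$ and put $\beta=1-2\epsilon$. This covers both the limit $\epsilon\to0$ and the value $10^{-6}$ used by Rashid et al. The α-rank $r$ is the stationary distribution of the chain that moves from $j$ to $i\ne j$ with probability
$$\frac{1+\beta A_{ij}}{2(n-1)}.$$
It is unique, because any two states are joined by a transition in at least one direction. The balance equations are
$$nr_i-\beta\sum_jA_{ij}(r_i+r_j)=1\qquad(1\le i\le n).\tag{1}$$

**Beliefs and Regret.** By an *independent prior* we mean that the entries of $M$ are i.i.d. with a continuous law, such as a Gaussian. Then $A$ is a uniformly random tournament. Querying $(i,j)$ returns $\tilde M_{ij}$, which is $M_{ij}$ plus independent noise. We write $H_t$ for the history of the first $t$ queries and measure information in bits. The Bayesian regret and its analogue for the response graph are
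$$J^B_t=1-\mathbb E\max_\rho P(r=\rho\mid H_t),\qquad J^A_t=1-\mathbb E\max_{A'}P(A=A'\mid H_t).$$

## 3 Related Work

For $\epsilon=0$, the vector $r$ is the classical Markov score of a tournament (Laslier 1997). Rowland et al. (2019) bound the number of samples needed to recover it through the response graph, and Du et al. (2021) reduce this number when payoffs have low rank.

Almost all undirected graphs are known to be determined by certain algebraic invariants, including the walk matrix (O'Rourke and Touri 2016; Liu and Siemons 2022) and the generalized spectrum (Xiang 2026). The stationary distribution is not one of them, since for an undirected graph it records only the relative degrees. He et al. (2014) reconstruct such graphs empirically from many perturbed stationary distributions. We use a single one.

The cancellation that occurs when a stationary distribution is put in lowest terms is the *Pham index* (Pham 2015; Farrell and Levine 2016). Nguyen and Wood (2022), building on Koplewitz (2017), found its limiting law for digraphs with independent arcs. Xie (2026) uses a related cokernel bound to study Boolean threshold functions. The Laplacian of a digraph with independent arcs has independent columns. That of a tournament does not, and we bound its index by a different argument.

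Several tools are borrowed:

- Exposing one nonzero minor to reduce all primes to a short list is a device of Nguyen and Wood (2022).
- Our corank estimate follows Odlyzko (1988) and Costello, Tao, and Vu (2006).
- Reshuffling the neighbors of two vertices appears in Cook (2017).
- Controlling common divisors by a polynomial that vanishes on a set of codimension two is familiar from Ekedahl (1991).

### αIG

The closest work is that of Rashid et al. (2021), whose algorithm αIG selects the query maximizing $\mathbb I(r;\tilde M_{ij}\mid H_t=h_t)$. One of its entropy estimators takes the number of possible α-ranks as an input. They bound this number by $2^{n(n-1)}$ and observe that the bound is loose because distinct chains can have the same stationary distribution. Antisymmetry immediately improves it to $2^{\binom n2}$. We know of no earlier lower bound. Our result shows that shared stationary distributions reduce the count by only a further factor $1-o(1)$.

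## 4 Method

We outline the argument here and give the proofs in the appendix.

**From Coincidences to Relations.** If two response graphs have the same α-rank, subtracting their balance equations gives short integer vectors $x$ with $x\cdot r=0$. A large denominator leaves room for only $o(n)$ independent relations of this kind, so the difference of the two balance systems has low rank. A separate argument excludes sparse relations, so the difference is also dense. There are too few dense matrices of low rank for any of them to fit inside a random tournament.

**Bounding the Denominator.** Let $q$ be the factor that cancels when $r$ is put in lowest terms. Reversing subsets of $s$ disjoint edges produces $2^s$ tournaments, and we show that their values of $q$ are nearly coprime. We then construct one nonzero integer, divisible by all of them, whose logarithm is $O(s^32^{s/2})\,n\log n$. For large $s$, this forces the average of $\log q$ to be a small fraction of $n\log n$.

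## 5 Theoretical Results

**Identifiability.** Call a tournament *ambiguous* if some other response graph, with or without ties, has the same α-rank. Let $\gamma_n$ be the fraction of tournaments on $n$ labeled strategies that are ambiguous.

**Proposition 1 (The α-Rank Determines the Response Graph).** *We have $\gamma_n\to0$. In particular, games with $n$ strategies and no ties have $(1-o(1))2^{\binom n2}$ distinct α-ranks.*

By relabeling, almost every tournament is also determined up to isomorphism by the unordered list of its α-rank scores. The main ingredient is the following.

**Proposition 2 (Denominator of the α-Rank).** *Let $Q$ be the least common denominator of the entries of $r$ for a uniformly random tournament. Then $\log Q/(n\log n)\to1$ in probability.*

**Information Gain and Regret.** We now apply Proposition 1 to estimation.

**Proposition 3 (Information Gain on α-Ranks).** *Under an independent prior, $\mathbb H(r)\ge(1-\gamma_n)\binom n2$, and every sampling policy has the following properties.*

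1. *With probability at least $1-\sqrt{\gamma_n}$, simultaneously for all times $t$ and all queries $(i,j)$,*
$$0\le \mathbb I(A_{ij};\tilde M_{ij}\mid H_t=h_t)-\mathbb I(r;\tilde M_{ij}\mid H_t=h_t)\le\sqrt{\gamma_n}.$$
2. *For every $T$, we have $0\le\mathbb I(A;H_T)-\mathbb I(r;H_T)\le\gamma_nT$.*
3. *For every $T$, we have $J_T^A-\gamma_n\le J^B_T\le J^A_T$. In particular, $J_T^B\ge1-2^{-k}-\gamma_n$ whenever $T\le\binom n2-k$.*

Thus the αIG score of a query can be computed to within $o(1)$ bits from the belief over two payoffs, without evaluating any α-rank. In large games, a substantial difference between the two scores requires a structured prior, a game that is atypical under the independent prior, or a coarser target such as a rounded α-rank.

## 6 Conclusions

The exact α-rank of almost every tournament encodes all of its pairwise comparisons. The result is asymptotic and concerns one population. It gives no rate for $\gamma_n$, so it does not conflict with the gains that Rashid et al. observe on small games with a dominant group of strategies. Whether the tournament can be recovered from its α-rank in polynomial time remains open.

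## Appendix: Proofs

**Notation.** Unless stated otherwise, $A$ is a uniformly random tournament and $n$ is large. "Whp" means with probability tending to one. Norms are Euclidean or operator norms, and $v_p$ is the $p$-adic valuation. Write $\beta=a/b$ with positive integers $a\le b$, and define
$$B=A+\operatorname{diag}(A\mathbf 1),\qquad N=bnI-aB,\qquad L=b\mathbf 1\mathbf 1^\top-N.$$
The matrix $L$ is a positive multiple of the transposed generator of the chain. It has off-diagonal entries $b+aA_{ij}\ge0$ and rank $n-1$. Moreover $\mathbf 1^\top L=0$, $Lr=0$ and $Nr=b\mathbf 1$.

The integer vector $w=Qr$ is primitive. By the matrix-tree theorem, $\operatorname{adj}(-L)=qw\mathbf 1^\top$ for a positive integer $q=q(A)$, which is the gcd of the $(n-1)$-minors of $L$. Hence
$$\det(yx^\top-L)=q\,(x\cdot w)(\mathbf 1\cdot y)\quad\text{for all }x,y,\qquad\text{and so}\quad\det N=bnqQ.\tag{2}$$
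By Cramer's rule, every maximal minor of $[N\mid b\mathbf 1]$ is a multiple of $q$. The rows of $L$ and $[N\mid b\mathbf 1]$ have norm at most $3bn$. So all their minors, as well as $q$ and $Q$, are at most $(3bn)^n$ in absolute value.

**Typical Tournaments.** We call $A$ *typical* if:

- (T1) $\|B\|\le\sqrt n\log n$;
- (T2) $A$ is strongly connected and $A\mathbf 1\ne0$;
- (T3) for all $u\ne v$, at least $n/3$ other vertices $j$ have $A_{uj}\ne A_{vj}$;
- (T4) for every ten vertices, at most $n/400$ others beat all ten or lose to all ten.

These properties hold whp. This follows from standard binomial estimates and the fact that $\|A\|=O(\sqrt n)$ whp (Vershynin 2018, Theorem 4.4.5, applied to each triangular half).

### Identifiability

By Proposition 2 and (2), there is a sequence $\eta=\eta_n\to0$ with $\eta\ge(\log n)^{-1/2}$ such that whp $A$ is typical and
$$q\le n^{\eta n},\qquad Q\ge n^{(1-\eta)n}.$$
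We call such tournaments *good*. The proof of Proposition 2, given in the next subsection, uses nothing from this one.

*Proof of Proposition 1.* We use Lemmas 1 and 2, stated below. Let $A$ be good and satisfy the conclusion of Lemma 2. Suppose that $A'\ne A$ has the same α-rank. Put $D=A-A'$ and $Z=D+\operatorname{diag}(D\mathbf 1)$. By (1), $Zr=0$.

We first show that the rows of $Z$ are short. By (T1), $\|r\|\le2/\sqrt n$, so $\|nr-\mathbf 1\|=\|\beta Br\|\le2\log n$. The equation $Zr=0$ can be written as
$$(D\mathbf 1)_i\,(nr_i+1)=-\sum_jD_{ij}(nr_j-1).$$
Hence $|(D\mathbf 1)_i|\le4\sqrt n\log n$, and every row of $Z$ has norm at most $n^{2/3}$. Lemma 1 with $z=\mathbf 1$ and $m=Q$ gives $\operatorname{rank}Z\le15\eta n$.

By Lemma 2, every nonzero row of $D$ has more than $n/100-1$ nonzero entries. By antisymmetry, $D$ has at least that many nonzero rows. So it has at least $10^{-5}n^2$ nonzero entries above the diagonal.

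A matrix of rank $k$ is determined by $k$ rows and $k$ columns that meet in a nonsingular block. The number of possible matrices $Z$ is therefore at most
$$4^n\,5^{30\eta n^2}(4n)^n=2^{o(n^2)}.$$
Every nonzero $D_{ij}$ has the sign of $A_{ij}$, so a fixed $Z$ is compatible with $A$ with probability at most $2^{-10^{-5}n^2}$. A union bound gives $\gamma_n\to0$. ∎

**Lemma 1 (Few Short Relations).** *Let $A$ be any tournament and let $z\in\{0,\pm1\}^n$ satisfy $z\cdot w\neq0$. Suppose that $m\ge n^{(1-4\eta)n}$ divides $z\cdot w$. Then the integer vectors $x$ with $\|x\|\le n^{2/3}$ and $m\mid x\cdot w$ span a space of dimension at most $15\eta n$.*

*Proof.* Since $w$ is primitive, the lattice $\{x\in\mathbb Z^n:m\mid x\cdot w\}$ has index $m$. It contains $z$ and the rows of $L$, which together span $\mathbb Q^n$. Use these vectors to extend $k$ independent short vectors of the lattice to a basis of $\mathbb Q^n$. The determinant of this basis is a nonzero multiple of $m$. By Hadamard's inequality,
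$$m\le n^{2k/3}(3bn)^{n-k}\le n^{(1+\eta)n-k/3}.\qquad∎$$

Call a nonzero integer vector *sparse* if it has at most $n/100$ nonzero entries, one bounded in absolute value by $2n$ and the others by $2$.

**Lemma 2 (No Sparse Relations).** *Whp no sparse vector $x$ satisfies $x\cdot w=0$.*

*Proof.* There are at most $2^{n/9}$ sparse vectors. Fix one, and let $\mathcal E$ be the set of good tournaments with $x\cdot w=0$. It suffices to prove that $P(\mathcal E)\le2^{-n/3+o(n)}$.

*Choosing two vertices.* The lattice $L^\top\mathbb Z^n$ has index $q$ in $\mathbb Z^n\cap w^\perp$. So for each $A\in\mathcal E$ there is $Y\in\mathbb Z^n$ with $L^\top Y=qx$. It is nonconstant and unique up to adding a constant. By (T1), $\|L^\top y\|\ge\|y\|$ for $y\perp\mathbf 1$. Hence for all $u,v$,
$$|Y_u-Y_v|\le2q\|x\|\le n^{2\eta n}.$$

Next, $N(r-\mathbf 1/n)=2aA\mathbf 1/n$ has norm at least $2/n$ by (T2). As $\|N\|\le2bn$, we get $\max r_i-\min r_i\ge2n^{-3}$. The pairs with $|r_u-r_v|\ge n^{-3}$ therefore form a connected graph, and one of them has $Y_u\ne Y_v$.

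Fix $u,v$, and let $\mathcal E_{uv}\subseteq\mathcal E$ be the set where $|r_u-r_v|\ge n^{-3}$ and $Y_u\ne Y_v$. It is enough to bound $P(\mathcal E_{uv})$.

*Reshuffling.* Call two tournaments equivalent if one is obtained from the other by swapping $A_{uj}$ and $A_{vj}$ for some vertices $j\notin\{u,v\}$. By (T3), a class that meets $\mathcal E_{uv}$ has at least $2^{n/3}$ members. We show that only $e^{o(n)}$ of them lie in $\mathcal E_{uv}$.

Fix $A'\in\mathcal E_{uv}$, with associated $L'$ and $w'$, and let $A\in\mathcal E_{uv}$ be equivalent to it. Put $\xi_j=(A_{uj}-A'_{uj})/2$, so that $\xi\in\{0,\pm1\}^n$, $\xi_u=\xi_v=0$, and $\xi$ determines $A$. Let $z=e_u-e_v$ and $\sigma=\xi\cdot\mathbf 1$. Then $L-L'=2a(z\xi^\top-\xi z^\top+\sigma\operatorname{diag}z)$. Since $L'w'=0$,
$$Lw'=2a\Big[\big((\xi+\sigma e_u)\cdot w'\big)\,z-(z\cdot w')(\xi-\sigma e_v)\Big].$$
The vector $Y$ belonging to $A$ satisfies $Y^\top Lw'=q\,x\cdot w'=0$. It follows that $\Delta=|z\cdot w'|$ divides $(Y_u-Y_v)\big((\xi+\sigma e_u)\cdot w'\big)$. Thus $\Delta/g$ divides $(\xi+\sigma e_u)\cdot w'$ for some divisor $g\le n^{2\eta n}$ of $\Delta$.

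We have $\Delta\ge n^{(1-2\eta)n}$ because $A'\in\mathcal E_{uv}$. Also $|\sigma|\le\sqrt n\log n$, by (T1) for both tournaments. Apply Lemma 1 to $A'$ with $m=\Delta/g$. For each $g$, it confines $\xi+\sigma e_u$, and hence its projection $\xi$, to a space of dimension at most $15\eta n$. Such a space contains at most $3^{15\eta n}$ vectors of $\{0,\pm1\}^n$.

*Counting divisors.* With $\kappa=\eta^{-1/2}$, the number of choices for $g$ is at most
$$\sum_{g\mid\Delta}\Big(\frac{n^{2\eta n}}g\Big)^{\kappa/\log n}\le e^{2\kappa\eta n}\prod_{p\mid\Delta}\big(1-p^{-\kappa/\log n}\big)^{-1}.$$
Each prime up to $\sqrt n$ contributes a factor $O(\log n)$. At most $3n$ larger primes divide $\Delta$, and each contributes at most $(1-e^{-\kappa/2})^{-1}=1+o(1)$. The total is $e^{o(n)}$. ∎

### Denominator of the α-Rank

*Proof of Proposition 2.* By (T1), whp $(n/2)^n\le\det N\le(3bn)^n$. In view of (2), it suffices to prove that $\mathbb E\log q=o(n\log n)$. We use Lemmas 3, 4 and 5, stated below.

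Fix $s$, and let $U=\{1,\dots,2s\}$ and $V=[n]\setminus U$. For $t\subseteq[s]$, obtain $A^t$ from $A$ by reversing the edges $\{2l-1,2l\}$ with $l\in t$. Each $A^t$ is uniformly distributed. Put $q_t=q(A^t)$.

Whp $\theta_0=\det N_{VV}$ is nonzero, by (T1). Let $S$ be the Schur complement of $N_{VV}$ in $[N\mid b\mathbf 1]$, which is a $2s\times(2s+1)$ matrix. The vector $\theta=(\theta_0,\theta_0S)$ has $d=2s(2s+1)+1$ entries. Up to sign they are minors of $[N\mid b\mathbf 1]$, so they are integers bounded by $(3bn)^n$.

Condition on $A_{UU}$, which takes boundedly many values. Passing from $A$ to $A^t$ changes only $N_{UU}$, and so adds a fixed integer matrix $E_t$ to $S$. Take indeterminates $(\vartheta,\Sigma)$, and let $f_t,g_t$ be two different maximal minors of $\Sigma+\vartheta E_t$. These are forms of degree $2s$. They are coprime, because after a linear change of variables they are different maximal minors of a generic matrix.

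Up to sign, $f_t(\theta)$ and $g_t(\theta)$ are $\theta_0^{2s-1}$ times maximal minors of $[N(A^t)\mid b\mathbf 1]$. Hence $q_t$ divides both.

Lemma 3 gives a nonzero form $F$ of degree $\nu=O(s^32^{s/2})$, independent of $n$, that lies in every ideal $(f_t,g_t)$. Every $q_t$ divides $F(\theta)$. By Lemma 4, whp $F(\theta)=\theta_0^\nu F(1,S)\ne0$, and then
$$\log\operatorname{lcm}_tq_t\le(\nu+o(1))\,n\log n.$$
On the exceptional event, the left side is still $O_s(n\log n)$. Comparing valuations gives
$$\sum_t\log q_t\le\log\operatorname{lcm}_tq_t+\sum_{t\ne t'}\log\gcd(q_t,q_{t'}).$$
Taking expectations and applying Lemma 5, we obtain
$$\limsup_{n\to\infty}\frac{\mathbb E\log q}{n\log n}\le\frac\nu{2^s}.$$
Now let $s\to\infty$. ∎

**Lemma 3 (Auxiliary Polynomial).** *Consider $R$ pairs $(f_t,g_t)$ of coprime integer forms of degree $k$ in $d\ge3$ variables. Some nonzero form of degree $\nu=\lfloor dk\sqrt R\rfloor+1$ lies in all the ideals $(f_t,g_t)$ of the integer polynomial ring.*

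*Proof.* Over $\mathbb Q$, two coprime forms are a regular sequence, so each quotient ring has Hilbert series
$$\frac{(1-x^k)^2}{(1-x)^d}=\frac{(1+x+\dots+x^{k-1})^2}{(1-x)^{d-2}}.$$
Membership in one ideal thus imposes at most $k^2\binom{\nu+d-3}{d-3}$ linear conditions on forms of degree $\nu$. The space of these forms has dimension
$$\binom{\nu+d-1}{d-1}\ge\Big(\frac\nu d\Big)^2\binom{\nu+d-3}{d-3}>Rk^2\binom{\nu+d-3}{d-3}.$$
So a nonzero form lies in all the rational ideals. Clear the denominators in its $R$ representations. ∎

**Lemma 4 (The Schur Complement Is Generic).** *Fix $s$, $A_{UU}$ and a nonzero real polynomial $F$. Whp $F(S)\ne0$.*

*Proof.* Let $X_1,\dots,X_{2s}$ be the columns of $A_{VU}$, and let $X_0=\mathbf 1\in\mathbb R^V$. Define
$$B_V=A_{VV}+\operatorname{diag}(A_{VV}\mathbf 1),\qquad E=\operatorname{diag}(X_1+\dots+X_{2s}),\qquad G=(nI-\beta B_V-\beta E)^{-1}.$$
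Put $\bar S=S/b$ and index its last column by $0$. For $i,k\in U$,
$$\bar S_{ik}=N_{ik}/b+\beta^2X_i^\top GX_k,\qquad\bar S_{i0}=1-\beta X_i^\top GX_0.$$
Here $N_{ik}/b=-\beta A_{ik}$ for $i\ne k$, and $N_{ii}/b=n-\beta(A_{UU}\mathbf 1)_i+\beta X_i\cdot X_0$.

Whp $\|B_V\|\le\sqrt n\log n$, and always $\|E\|\le2s$. If a matrix $K$ is independent of the $X_i$, then $\mathbb E[(X_i^\top KX_k)^2\mid K]\le n\|K\|^2$ for $i\ge1$ and $k\ne i$. We apply this to $K=B_V$ and $K=B_V^2$.

In the Neumann series for $X_i^\top GX_k$, the term with $B_V^2$ is then $O_P(n^{-3/2}\log^2n)$. By operator norms, the other terms of order at least two sum to $O_P(n^{-3/2}\log^3n)$. So for $i\ge1$ and $k\ne i$,
$$X_i^\top GX_k=\frac{X_i\cdot X_k}n+\frac{\beta X_i^\top(B_V+E)X_k}{n^2}+o_P(1/n),$$
where the middle term is $O_P(\log n/n)$. We also have $X_i^\top GX_i=1+o_P(1)$, $B_VX_0=2A_{VV}X_0$ and $X_i^\top EX_0=n+o_P(n)$. Therefore, for distinct $i,k\in U$,
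$$\begin{aligned}
(\bar S_{ii}-n)/\sqrt n&=\beta\,X_i\cdot X_0/\sqrt n+o_P(1),\\
\sqrt n\,(\bar S_{ik}+\bar S_{ki})&=2\beta^2\,X_i\cdot X_k/\sqrt n+o_P(1),\\
n(\bar S_{ik}-\bar S_{ki}+2\beta A_{ik})&=2\beta^3\,X_i^\top A_{VV}X_k/n+o_P(1),\\
n\bar S_{i0}+\bar S_{ii}-2n+\beta(A_{UU}\mathbf 1)_i&=-2\beta^2\,X_i^\top A_{VV}X_0/n+o_P(1).
\end{aligned}$$

The variables $X_i\cdot X_k/\sqrt n$ and $X_i^\top A_{VV}X_k/n$, for $0\le k<i\le2s$, converge jointly to independent standard Gaussians. For the first family this is the central limit theorem. Given the $X_i$, the second family is a sum of independent centered terms of size $O(1/n)$, with covariances
$$n^{-2}\big[(X_i\cdot X_{i'})(X_k\cdot X_{k'})-(X_i\cdot X_{k'})(X_k\cdot X_{i'})\big].$$
This covariance matrix tends to the identity in probability, so the central limit theorem applies conditionally.

The four left sides above, with $k<i$, define an invertible affine map $\Phi_n$ such that $\Phi_n(S)$ converges in law to a nondegenerate Gaussian vector. Rescale $F\circ\Phi_n^{-1}$ so that its coefficient vector has norm one. Every subsequence has a further subsequence along which these polynomials converge to a nonzero polynomial. That polynomial is almost surely nonzero at the Gaussian limit. The portmanteau theorem gives $P(F(S)=0)\to0$. ∎

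For the remaining lemmas, a *right solution* is a vector $z\in(\mathbb Q/\mathbb Z)^n$ with $Lz=0$. A *left solution* is one with $L^\top z=0$ and $z_1=0$. With the upper sign for right solutions and the lower sign for left solutions, the equations are
$$b\Big(\sum_jz_j-nz_i\Big)+a\sum_jA_{ij}(z_i\pm z_j)=0\qquad(1\le i\le n).\tag{3}$$
By the Smith normal form of $L$, the left solutions form a group of order $q$ with at most $n$ generators.

**Lemma 5 (Nearby Tournaments Are Nearly Coprime).** *Fix $l\ge1$, and obtain $A'$ from $A$ by reversing $l$ given disjoint edges. Then $\mathbb E\log\gcd(q(A),q(A'))=o(n\log n)$.*

*Proof.* Fix $\delta\in(0,10^{-3})$. Take $K$ and $m_p=p^{k_p}$ from Lemma 6, stated below, and let $\mathcal L$ be the event in that lemma.

*One edge.* By symmetry we may reverse a uniformly random edge $\{i,j\}$. Then
$$L'=L-2aA_{ij}(e_i-e_j)(e_i+e_j)^\top.$$
Applying (2) with $x=e_i+e_j$ gives
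$$q'(w'_i+w'_j)=q(w_i+w_j).\tag{4}$$
Pairing a left solution $y$ of $A$ with $Lw'=(L-L')w'$ gives
$$2a(w_i'+w_j')(y_i-y_j)=0\quad\text{in }\mathbb Q/\mathbb Z.\tag{5}$$

Fix $A\in\mathcal L$ and a prime $p$. The vector $w/m_p$ is a right solution of order $m_p$, so over the choice of edge,
$$P(m_p\text{ divides }w_i+w_j)\le2\delta.\tag{6}$$

Put $\ell_p=2k_p-1+v_p(2a)$, which equals $1$ for $p>K$. Suppose that $v_p(q)>n(\ell_p-1)$. Then there is a left solution $y$ of order $p^{\ell_p}$. Apply Lemma 6 to $p^{\ell_p-k_p}y$. With probability at least $1-2\delta$, the order of $y_i-y_j$ is at least $p^{k_p+v_p(2a)}$, and then $m_p$ divides $w_i'+w_j'$ by (5). Together with (4) and (6), this shows that
$$P\big(v_p(q')\ge v_p(q)\big)\le4\delta.$$
The primes with $v_p(q)\le n(\ell_p-1)$ contribute only $O_\delta(n)$ to $\log q$. Since $(A,A')$ is exchangeable,
$$\mathbb E\log\gcd(q,q')\le2\,\mathbb E\sum_{p:\,v_p(q')\ge v_p(q)}v_p(q)\log p\le(8\delta+o(1))\,n\log n.$$

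*Several edges.* Reverse $l$ independent uniform edges in turn, and let $q_0,\dots,q_l$ be the successive values of $q$. The edges are disjoint whp, so by symmetry this model suffices. By (4),
$$\gcd(q_0,q_{k+1})\le\gcd(q_0,q_k)\gcd(q_0,w_i+w_j),$$
where $w$ belongs to the $k$-th tournament and $\{i,j\}$ is the next edge. The $k$-th tournament is uniform, so it lies in $\mathcal L$ whp. In that case (6), and the fact that $k_p=1$ for $p>K$, bound the conditional expectation of $\log\gcd(q_0,w_i+w_j)$ by $2\delta\log q_0+O_\delta(1)$. Sum over $k$ and let $\delta\to0$. ∎

### Solutions Modulo Prime Powers

**Lemma 6 (No Large Level Sets).** *For every $\delta\in(0,10^{-3})$ there is $K>4a$ with the following property. Let $m_p$ be the least power of $p$ exceeding $K$. Whp, for all primes $p$ simultaneously, no left or right solution of order $m_p$ is constant on a set of at least $\delta n$ coordinates.*

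*Proof.* We use Lemmas 7, 8 and 9, stated below. Fix the sign in (3).

Call a vector $z$ of order $m=m_p$ *spread* if, for every $i$, more than $n/100$ of the elements $z_i\pm z_j$ have order at least $m/(4a)$. Whp all solutions of these orders are spread. Indeed, suppose that $z$ is not, and let $\mu$ be the largest power of $p$ less than $m/(4a)$. Then $\mu z$ is constant outside at most $n/100$ coordinates. Lemma 7 gives $4a\mu z=0$, which contradicts $4a\mu<m$.

It remains to exclude spread solutions with a large level set.

*Primes $p\le K$.* Here $m\le K^2$. At most $2^nm^{(1-\delta)n+1}$ vectors of order $m$ have a level set of size at least $\delta n$. Fix a spread one. Since it takes at most $m$ values, there is a set $R$ of size at most $m\lceil\sqrt n\rceil$ such that each $i$ has at least $\sqrt n$ indices $j\in R$ for which $z_i\pm z_j$ has order at least $m/(4a)$.

Condition on all edges except those between $R$ and its complement. The equations (3) for $i\notin R$ are then independent. By Lemma 9, each holds with probability at most $5ca^2/m$. The union bound is
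$$2^nm^{(1-\delta)n+1}(5ca^2/m)^{n-o(n)},$$
which tends to zero if $K^\delta>10ca^2$.

*Primes $p>K$.* Here $m=p$, and we regard $z$ as a vector over $\mathbb F_p$. Put $h=\lfloor\delta n/20\rfloor$. Fix a set $I$ of $20h$ vertices, split into $2h$ groups of ten, and let $V=[n]\setminus I$. We bound the probability that some spread solution is constant on $I$. We write $\lambda$ for this constant value.

Condition on the edges inside $I$, the edges inside $V$, and the number of wins of each $j\in V$ against each group. What remains random is which members of each group $j$ beats. These choices are uniform, and independent over groups and over $j$. The conditioning fixes $L_{VV}$. For vectors constant on $I$, it also fixes the equations (3) indexed by $V$.

By (T2), (T4) and Lemma 8, the following properties of the conditioned data hold whp for all $I$ simultaneously:

- $-L_{VV}$ has an inverse with nonnegative entries;
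- $L_{VV}$ has corank at most $n^{2/3}$ modulo every prime $p>K$;
- for each group, at most $n/400$ vertices of $V$ beat all or none of it.

Assume these properties. Let $\mathbb F$ be $\mathbb Q$, or $\mathbb F_p$ with $p>K$. Let $\mathcal W_{\mathbb F}$ be the space of vectors in $\mathbb F^n$ that are constant on $I$ and satisfy the equations indexed by $V$, together with $z_1=0$ in the left case. Its dimension is at most $n^{2/3}+1$.

Call such a vector *dense* if $\lambda\pm z_j\ne0$ for more than $n/100$ indices $j$. Spread vectors are dense. Every nonzero element of $\mathcal W_{\mathbb Q}$ is also dense. In the right case, $z_V=-\lambda L_{VV}^{-1}L_{VI}\mathbf 1$ is $\lambda$ times a nonnegative vector. In the left case, the equations force $z$ to be constant, so $\mathcal W_{\mathbb Q}=0$.

Choose one vertex $u$ in each group. For a fixed dense $z$, at least $n/200$ indices $j\in V$ satisfy both $\lambda\pm z_j\ne0$ and $P(A_{uj}=1)\in[0.1,0.9]$. By Lemma 9, $z$ satisfies the equation at $u$ with probability at most $\rho=2c/K$.

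Impose the equations from $h$ groups one at a time. While the solution space contains a dense vector, each step lowers its dimension with conditional probability at least $1-\rho$. The dimension can drop at most $n^{2/3}+1\le h/2$ times. So a dense vector survives with probability at most
$$2^h\rho^{h/2}\le4^{-n},\tag{7}$$
provided that $K$ is large in terms of $\delta$.

Apply (7) over $\mathbb Q$ to the first $h$ groups. Except with probability $4^{-n}$, the resulting integer system in $(\lambda,z_V)$ has full column rank. A nonzero maximal minor of this system has size $n^{O(n)}$, and so has at most $n^2$ prime factors. Modulo any other prime, the system has only the zero solution. For each listed prime $p>K$, apply (7) to the other $h$ groups, which are independent of the list.

Summing over $I$ gives probability at most $2^n(n^2+1)4^{-n}=o(1)$. ∎

**Lemma 7 (Nearly Constant Solutions).** *Whp every left or right solution that is constant outside at most $n/100$ coordinates satisfies $4az=0$.*

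*Proof.* Fix a set $J$ of size $\lfloor n/100\rfloor$ and a vertex $j_0\notin J$. Let $W_{ij}$ be the indicator that $i$ beats $j$. For $i\notin J\cup\{j_0\}$, define
$$x_i=\Big((W_{ij})_{j\in J},\ \sum_{j\notin J}W_{ij},\ 1\Big)\in\mathbb Z^{|J|+2}.$$
Condition on the edges that avoid $J\cup\{j_0\}$. The $x_i$ are then independent. Over any field, each lies in a given linear hyperplane with probability at most $1/2$. By Hoeffding's inequality, a given $0.49n$ of them fail to span with probability at most $e^{-n/5}$.

Use the first half of the $x_i$ to find a nonzero maximal minor over $\mathbb Q$. It has at most $n^2$ prime factors. Use the second half to obtain full rank modulo each of them. Thus the $x_i$ generate $\mathbb Z^{|J|+2}$ except with probability $(n^2+1)e^{-n/5}$. There are at most $e^{0.06n}$ sets $J$, so whp this holds for all of them.

Suppose that a solution equals $\lambda$ outside $J$. Substituting $A_{ij}=2W_{ij}-1$ for $j\ne i$ in (3) gives $x_i\cdot\zeta=0$ for all these $i$, where
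$$\zeta=\big((2a(\lambda\pm z_j))_{j\in J},\ 2a(\lambda\pm\lambda),\ \zeta_*\big)$$
and $\zeta_*$ does not depend on $i$. Hence $\zeta=0$. In the right case this gives $4az=0$. In the left case it shows that $2az$ is constant, and this constant is zero because $z_1=0$. ∎

**Lemma 8 (Small Corank).** *Whp, for every proper subset $V\subset[n]$ and every prime $p\nmid2a$, the corank of $L_{VV}$ modulo $p$ is at most $n^{2/3}$.*

*Proof.* By (T2) we may assume that all these determinants are nonzero. If the corank exceeds $n^{2/3}$, then $p^{n^{2/3}}\le|\det L_{VV}|$, so $p\le e^n$.

Fix $V$ and such a prime. Replace the diagonal of $L_{VV}$ by one of its at most $n^n$ possible values, and reveal the leading principal blocks in order. The corank rises by at most one at each step. It can rise from $k$ only if the new column, without its diagonal entry, lies in the column space of the old block. That space has codimension $k$, and the new entries are independent and uniform on two distinct residues. So this has probability at most $2^{-k}$.

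Take $k=\lfloor n^{2/3}/2\rfloor$. Reaching corank $2k$ requires $k$ rises from levels at least $k$, which has probability at most $n^k2^{-k^2}$. The union bound over at most $2^nn^ne^n$ choices tends to zero. ∎

The last lemma is a standard Littlewood–Offord estimate, proved by the Fourier method of Halász (1977).

**Lemma 9 (Anti-Concentration).** *There is an absolute constant $c$ with the following property. Let $\xi_1,\dots,\xi_h$ be independent signs, each taking both values with probability at least $1/10$. Let $g_1,\dots,g_h$ be elements of $\mathbb Q/\mathbb Z$, or of $\mathbb Q$, of additive order at least $m$. Then $\sum_j\xi_jg_j$ takes any given value with probability at most $c(1/m+1/\sqrt h)$.*

*Proof.* Over $\mathbb Q$, clear denominators and reduce modulo a large prime. We may therefore work in a finite cyclic group. If a character has $\chi(g_j)=e^{i\phi}$, then $|\mathbb E\chi(\xi_jg_j)|\le e^{-\sin^2\phi/6}$. Let $m_j$ be the order of $g_j$. By Fourier inversion and Hölder's inequality, the probability is at most
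$$\max_j\frac1{m_j}\sum_{l=0}^{m_j-1}\exp\Big(-\frac h6\sin^2\frac{2\pi l}{m_j}\Big)=O\Big(\frac1m+\frac1{\sqrt h}\Big).\qquad∎$$

### Information Gain and Regret

*Proof of Proposition 3.* Whether $A$ is ambiguous can be read from $r$, and if it is not, then $r$ determines $A$. Hence $\mathbb H(A\mid r)\le\gamma_n\binom n2$, which gives the entropy bound.

Let $\Gamma_t=P(A\text{ is ambiguous}\mid H_t)$. This is a nonnegative martingale with mean $\gamma_n$. Under any policy, the posterior is a product over the entries of $M$. So given the history and $A_{ij}$, the next observation $\tilde M_{ij}$ is independent of $A$. Since $r$ is a function of $A$, conditionally on the history we have
$$\mathbb I(A_{ij};\tilde M_{ij})-\mathbb I(r;\tilde M_{ij})=\mathbb I(A;\tilde M_{ij}\mid r)=\mathbb I(A_{ij};\tilde M_{ij}\mid r)\le\mathbb H(A_{ij}\mid r)\le\Gamma_t.$$
Part 1 follows from Doob's maximal inequality. Part 2 follows by taking expectations and summing over $t$ with the chain rule.

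For part 3, we have
$$\max_{A'}P(A=A'\mid H_T)\le\max_\rho P(r=\rho\mid H_T)\le\max_{A'}P(A=A'\mid H_T)+\Gamma_T,$$
and we take expectations. Finally, if $T\le\binom n2-k$, then at least $k$ pairs have not been queried. Their orientations are still independent and uniform, so $J^A_T\ge1-2^{-k}$. ∎
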